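# A Short Proof of the Error Estimate for Preconditioned Langevin Dynamics with Score-Based Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A Langevin sampler driven by a learned score does not target the exact posterior, and in function space the resulting error has to be controlled mode by mode. For linear inverse problems, Baldassari, Garnier, Sølna and de Hoop expanded this error in Kullback–Leibler (KL) divergence and identified an optimal preconditioner. We give a short, self-contained proof of their error estimate. We compare the sampler with a translate of the posterior that absorbs the bias of the score. This splits the divergence into the expectation of an affine function and a remainder that is visibly of second order. The proof also corrects the statement: the printed expansion must be multiplied by the posterior variance of the mode. The hypotheses and the order of the remainder are unchanged. The one Taylor expansion that we use also gives the optimal preconditioner, and the comparison extends to coupled modes and to a class of non-Gaussian priors.

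## 1 Introduction

In many inverse problems the unknown is a function, and the Bayesian solution is a probability measure on a Hilbert space [1]. A common way to sample it is to run a Langevin diffusion in which the prior enters through a score-based generative model. The score is learned imperfectly, at a small diffusion time $\tau>0$, so the stationary law differs from the posterior.

Baldassari, Garnier, Sølna and de Hoop [2] quantify this difference. Their main estimate [2, Theorem 3.1] expands the KL error of each mode up to $O(\tau^2)$. The proof starts from a closed formula for the divergence between two Gaussians. It expands a logarithm, a variance term and a squared difference of means separately, and the first-order parts of the first two then cancel.

Our proof avoids the closed formula and these three expansions. The sampler perturbs the log-density of the posterior by a linear term of order one and a quadratic term of order $\tau$. We insert an intermediate measure $\nu$ that carries only the linear term.

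- The log-density of $\nu$ relative to the posterior is affine, so its contribution depends only on the mean of the sampler.
- The divergence of the sampler from $\nu$ is at most the symmetrized divergence. There the normalizing constants cancel, leaving a product of two factors of order $\tau$.

**The estimate is false as printed in [2], and we prove its corrected form.** The Gaussian formula used there has variances in place of standard deviations, which loses one overall factor. Section 3 proves the corrected estimate and shows that it is equivalent to the expansion actually computed in [2]. Section 4 recovers the optimal preconditioner of [2, Theorem 4.1], with no change to its coefficients. Section 5 extends the argument, and Section 6 gives a counterexample to the printed formula.

**Related Work.** Preconditioning is a classical tool for sampling in function space [1, 3], and the infinite-dimensional score used here comes from [4]. In finite dimensions, Langevin sampling with learned priors is analyzed in [5], and Fisher and covariance preconditioners in [6, 7].

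The closest work is [2], to which the model, the form of the expansion and the optimal preconditioner are due. Its authors have since obtained dimension-uniform bounds for annealed Langevin dynamics on Gaussian mixtures by path-space methods [8, 9]. Those results concern a different sampler, and we know of no other proof of the estimate considered here.

Both of our tools are classical. The splitting is the three-point identity behind the Pythagorean theorem for relative entropy [10]. The symmetrized divergence is due to Jeffreys [11], and the bound we draw from it is a form of the two-sided Bogoliubov inequality (see [12]). Each takes one line to verify below. Our contribution is to apply them with this choice of $\nu$.

## 2 Langevin Sampling with a Learned Score

We use the Gaussian setting of [2, Section 3]. Let $H$ be a separable Hilbert space with orthonormal basis $(e_j)$. Let $C$ and $C_\mu$ be trace-class operators, diagonal in this basis, with positive eigenvalues $(\lambda_j)$ and $(\mu_j)$. The prior is $\mu=\mathcal N(0,C_\mu)$ and the data are
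$$
y=AZ_0+n,\qquad Z_0\sim\mu,\qquad n\sim\mathcal N(0,\sigma^2I_N).
$$
Here $n$ is independent of $Z_0$, and $A:H\to\mathbb R^N$ is bounded and linear with $Ae_j=0$ for $j>N$. As in [2, Theorems 3.1 and 4.1], we assume that $A^\top A$ is diagonal. Set
$$
a_j=\sigma^{-2}(A^\top A)_{jj},\qquad h_j=\sigma^{-2}(A^\top y)_j,\qquad v_j=\frac{\mu_j}{1+\mu_ja_j}.
$$
By Bayes' rule, the posterior $\pi_y$ is the product of the measures $\pi_y^{(j)}=\mathcal N(v_jh_j,v_j)$. The unobserved modes $j>N$ are the special case $a_j=h_j=0$.

The score of the forward diffusion $dZ_\tau=-\frac12Z_\tau\,d\tau+\sqrt C\,dW_\tau$ is
$$
S(X,\tau)=-(1-e^{-\tau})^{-1}\big(X-e^{-\tau/2}\,\mathbb E[Z_0\mid Z_\tau=X]\big). \tag{1}
$$
Given an approximation $S_\theta$, the sampler is the following equation, understood mode by mode:
$$
dX_t=S_\theta(X_t,\tau)\,dt+\sigma^{-2}CA^\top(y-AX_t)\,dt+\sqrt{2C}\,dW_t. \tag{2}
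$$

## 3 Error Analysis for Gaussian Priors

We write $X^{(j)}=\langle X,e_j\rangle$ and keep the error model of [2].

**Assumption 1.** For every $j$,
$$
\langle S(X,\tau)-S_\theta(X,\tau),e_j\rangle=\varepsilon_j^a(\tau)X^{(j)}+\varepsilon_j^b(\tau).
$$

Put $p_j=\lambda_j/\mu_j$ and $\check\mu_j=e^{-\tau}\mu_j+(1-e^{-\tau})\lambda_j$, and define
$$
b_j=\frac{\varepsilon_j^b(\tau)}{\lambda_j},\qquad
\eta_j=\frac1{\check\mu_j}-\frac1{\mu_j}+\frac{\varepsilon_j^a(\tau)}{\lambda_j},\qquad
\delta_j=(p_j-1)\tau-p_j^{-1}\varepsilon_j^a(\tau).
$$
Expansions are for fixed $j$ as $\tau\to0$. The next proposition says that the sampler adds $\eta_j$ to the posterior precision and subtracts $b_j$ from $h_j$. It is proved directly in Appendix A.

**Proposition 3.1.** *If $1+v_j\eta_j>0$, the $j$-th mode of (2) has the unique stationary law*
$$
\check\pi_y^{(j)}=\mathcal N\big(\check v_j(h_j-b_j),\,\check v_j\big),\qquad \check v_j=(v_j^{-1}+\eta_j)^{-1},
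$$
*and its mean reversion rate is $\lambda_j/\check v_j$. If $p_j=O(1)$ and $p_j^{-1}\varepsilon_j^a(\tau)=O(\tau)$, then $\eta_j=O(\tau)$, so the positivity condition holds for small $\tau$, and*
$$
\check v_j-v_j=\frac{v_j^2}{\mu_j}\,\delta_j+O(\tau^2). \tag{3}
$$

The condition $p_j=O(1)$ is automatic for a fixed $C$. We can now prove the main result.

**Theorem 3.1.** *Suppose that $p_j^{-1}\varepsilon_j^a(\tau)=O(\tau)$ and $\lambda_j^{-1}\varepsilon_j^b(\tau)=O(1)$. Then*
$$
D_{\rm KL}\big(\check\pi_y^{(j)}\,\|\,\pi_y^{(j)}\big)
=v_j\left[\frac12b_j^2-\frac{b_j(h_j-b_j)}{1+\mu_ja_j}\,\delta_j\right]+O(\tau^2). \tag{4}
$$
*For $j>N$, the right-hand side is $\mu_jb_j^2\left(\frac12+\delta_j\right)+O(\tau^2)$.*

*Proof.* Drop the indices $j$ and $y$, and let $\nu=\mathcal N(v(h-b),v)$. Since $\nu$ is a translate of $\pi$,
$$
\log\frac{d\nu}{d\pi}(x)=\frac12vb^2-b\big(x-v(h-b)\big).
$$
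Integrate $\log\frac{d\check\pi}{d\pi}=\log\frac{d\nu}{d\pi}+\log\frac{d\check\pi}{d\nu}$ against $\check\pi$, whose mean is $\check v(h-b)$. This gives
$$
D_{\rm KL}(\check\pi\|\pi)=\frac12vb^2-b(h-b)(\check v-v)+D_{\rm KL}(\check\pi\|\nu). \tag{5}
$$
Next, $\log\frac{d\check\pi}{d\nu}=-\frac12\eta x^2+\text{const}$. Adding $D_{\rm KL}(\nu\|\check\pi)\ge0$ to $D_{\rm KL}(\check\pi\|\nu)$ cancels the constant, so
$$
0\le D_{\rm KL}(\check\pi\|\nu)\le\frac\eta2\big(\mathbb E_\nu x^2-\mathbb E_{\check\pi}x^2\big)
=\frac\eta2\,(v-\check v)\big[1+(v+\check v)(h-b)^2\big]. \tag{6}
$$
Both $\eta$ and $v-\check v$ are $O(\tau)$, and $b=O(1)$, so (6) is $O(\tau^2)$. Substituting (3) into (5), with $v/\mu=(1+\mu a)^{-1}$, gives (4). $\square$

**Remark 3.1.** The bracket in (4) is exactly the expression printed in [2, Theorem 3.1]. To locate the missing factor, let $r=\check v/v$ and let $\Delta$ be the difference of the two means. The divergence equals $\frac12(r-1-\log r)+\Delta^2/(2v)$, whereas [2, Appendix A.2] expands
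$$
Q=\tfrac12(r^2-1-\log r^2)+\Delta^2/(2v^2).
$$
Since $r=1+O(\tau)$, we have $Q=v^{-1}D_{\rm KL}(\check\pi\|\pi)+O(\tau^2)$. Thus (4) is equivalent to the expansion of $Q$ obtained there.

Relations (5) and (6) are not asymptotic, so they can be summed over the modes. The details are in Appendix A.

**Corollary 3.1.** *Suppose that $1+v_j\eta_j>0$ for all $j$ and that*
$$
\mathcal E(\tau)=\sum_j\big[\mu_jb_j^2+(\mu_j\eta_j)^2\big]<\infty.
$$
*Then $\check\pi_y=\bigotimes_j\check\pi_y^{(j)}$ is a probability measure on $H$, and $D_{\rm KL}(\check\pi_y\|\pi_y)<\infty$. If $\mathcal E(\tau)\to0$ as $\tau\to0$, then this divergence tends to zero.*

## 4 The Optimal Preconditioner

In [2, Appendix B.2], a preconditioner is optimal when every mode has mean reversion rate one, the errors $\varepsilon_j^a(\tau)$ being regarded as given. By Proposition 3.1, this means $\lambda_j=\check v_j$.

The criterion can be stated without assuming that $C$ is diagonal. With $C_\tau=e^{-\tau}C_\mu+(1-e^{-\tau})C$, the Gaussian score is $-CC_\tau^{-1}X$. We call a symmetric, positive-definite, trace-class $C$ *optimal* if the linear part of the drift sends each $e_j$ to $-e_j$. That is, each $e_j$ lies in the range of $C_\tau$ and
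$$
C(C_\tau^{-1}+a_jI)e_j=\big(1-\varepsilon_j^a(\tau)\big)e_j. \tag{7}
$$

**Theorem 4.1.** *For $\tau>0$ there is at most one optimal preconditioner, and it is diagonal. It exists whenever $\tau\le\frac14$ and $\sup_j|\varepsilon_j^a(\tau)|\le\frac14$. If $\varepsilon_j^a(\tau)=\varepsilon_j^a\tau+O(\tau^2)$, its $j$-th eigenvalue satisfies*
$$
\lambda_j=v_j+\big(v_j^3\mu_j^{-2}-v_j^2\mu_j^{-1}-\varepsilon_j^av_j\big)\tau+O(\tau^2). \tag{8}
$$
*For $j>N$, this reads $\lambda_j=\mu_j-\mu_j\varepsilon_j^a\tau+O(\tau^2)$.*

The proof is in Appendix B. We add two comments:

- Formula (8) is (3) evaluated at $\lambda_j=\check v_j$. We need not postulate an expansion of $\lambda_j$ and match coefficients.
- Existence requires some bound on the errors across all modes, since (7) has no positive solution once a single $\varepsilon_j^a(\tau)$ reaches $1$.

## 5 Coupled Modes and Non-Gaussian Priors

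The proof of Theorem 3.1 used Gaussianity only to evaluate moments. The following general form, which is not needed above, is proved in Appendix C.

**Proposition 5.1.** *Let $\pi$ be a probability measure on $\mathbb R^d$ with $\int e^{c|x|^2}d\pi<\infty$ for some $c>0$. Let $b=b(\tau)\in\mathbb R^d$ be bounded, and let $|U_\tau(x)|\le K\tau(1+|x|^2)$. Define probability measures by $d\nu\propto e^{-\langle b,x\rangle}d\pi$ and $d\check\pi\propto e^{-U_\tau}d\nu$. Then*
$$
D_{\rm KL}(\check\pi\|\pi)=D_{\rm KL}(\nu\|\pi)+\operatorname{Cov}_\nu\big(\langle b,x\rangle,U_\tau\big)+O(\tau^2).
$$

Under the error bounds of Theorem 3.1, it has two applications.

- **Non-diagonal $A^\top A$.** Let $\pi=\mathcal N(Vh,V)$ be the joint posterior of the first $N$ modes. These modes follow a preconditioned Langevin diffusion with target $\check\pi$, where $U_\tau=\frac12\sum_{j\le N}\eta_jx_j^2$. Their joint error is therefore
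$$
\tfrac12\langle b,Vb\rangle+\big\langle Vb,\operatorname{Diag}(\eta_j)\,V(h-b)\big\rangle+O(\tau^2).
$$

- **Non-Gaussian priors.** Let a mode have prior proportional to $e^{-\phi}\mathcal N(0,\mu_j)$, with $\phi,\phi',\phi''$ bounded. The two measures compared in [2, Theorem C.1] correspond to
$$
U_\tau=\tfrac12\eta_jx^2+\lambda_j^{-1}\varepsilon_j^a(\tau)\phi+\check\phi-\phi,\qquad e^{-\check\phi(x)}=\mathbb E\,e^{-\phi(\gamma x+s\xi)}.
$$
Here $\xi\sim\mathcal N(0,1)$, $\gamma=e^{-\tau/2}\mu_j/\check\mu_j=1+O(\tau)$ and $s^2=(1-e^{-\tau})\lambda_j\mu_j/\check\mu_j=O(\tau)$. Taylor's formula gives $|e^{-\check\phi}-e^{-\phi}|=O(\tau)(1+|x|)$. Both exponentials are bounded away from zero, so the same bound holds for $|\check\phi-\phi|$, and the proposition applies. We do not rederive the explicit coefficients printed in that theorem.

## 6 Illustrations

In both examples $C=C_\mu$, so that $\check\mu_j=\mu_j$ for all $\tau$.

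**The factor $v_j$ is necessary.** Take an unobserved mode with $\mu_j=\frac14$, $\varepsilon_j^a=0$ and $\varepsilon_j^b=\frac14$. It solves
$$
dX_t^{(j)}=-\big(X_t^{(j)}+\tfrac14\big)dt+\sqrt{1/2}\,dW_t^{(j)},
$$
and has stationary law $\mathcal N(-\frac14,\frac14)$. The divergence from $\mathcal N(0,\frac14)$ is $\frac18$ for every $\tau$, in agreement with (4). The formula printed in [2] gives $\frac12+O(\tau^2)$.

**Bounded relative errors do not give a global bound.** Take $\varepsilon_j^a(\tau)=\tau$ and $\varepsilon_j^b=0$ for all $j$. The conditions of [2, Remark 3.1] hold. Yet each unobserved mode has stationary law $\mathcal N(0,\mu_j/(1+\tau))$, and by scale invariance each contributes the same positive divergence. Hence $D_{\rm KL}(\check\pi_y\|\pi_y)=\infty$ for all $\tau>0$. The term $(\mu_j\eta_j)^2$ in Corollary 3.1 excludes this case.

## 7 Discussion and Future Work

Once the bias is absorbed into a translate of the posterior, the KL error is determined up to $O(\tau^2)$ by the mean of the sampler. This explains why every term retained in (4) contains $b_j$, and why an unbiased score gives an error of order $\tau^2$ in each mode.

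The argument relies on the perturbed drift being a preconditioned gradient, so that the stationary density is known. Score errors without this structure are not covered and remain a natural next step.

## A Proofs of Section 3

### A.1 Proof of Proposition 3.1

The centered Gaussian pairs $(Z_0^{(j)},Z_\tau^{(j)})$ are independent over $j$. They satisfy $\operatorname{Var}Z_\tau^{(j)}=\check\mu_j$ and $\operatorname{Cov}(Z_0^{(j)},Z_\tau^{(j)})=e^{-\tau/2}\mu_j$. Hence $\mathbb E[Z_0^{(j)}\mid Z_\tau]=e^{-\tau/2}(\mu_j/\check\mu_j)Z_\tau^{(j)}$, and (1) gives $S^{(j)}=-(\lambda_j/\check\mu_j)X^{(j)}$. By Assumption 1, the $j$-th mode of (2) is
$$
dX_t^{(j)}=-\frac{\lambda_j}{\check v_j}\big(X_t^{(j)}-\check v_j(h_j-b_j)\big)dt+\sqrt{2\lambda_j}\,dW_t^{(j)}.
$$
This is a scalar Ornstein–Uhlenbeck process with the stated rate and stationary law. Finally, for bounded $p_j$,
$$
\mu_j\eta_j=\frac1{1+(1-e^{-\tau})(p_j-1)}-1+p_j^{-1}\varepsilon_j^a(\tau)=-\delta_j+O(\tau^2).
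$$
Thus $\eta_j=O(\tau)$, and $\check v_j-v_j=-v_j^2\eta_j/(1+v_j\eta_j)$ gives (3). $\square$

### A.2 Proof of Corollary 3.1

All but finitely many modes satisfy $j>N$ and $|\mu_j\eta_j|\le\frac12$. For these, $\check v_j\le2\mu_j$ and $|\check v_j-v_j|\le2\mu_j|\mu_j\eta_j|\le\mu_j$. Then (5) and (6) give
$$
D_{\rm KL}\big(\check\pi_y^{(j)}\|\pi_y^{(j)}\big)\le\tfrac32\mu_jb_j^2+(\mu_j\eta_j)^2(1+3\mu_jb_j^2)\le3\mu_jb_j^2+(\mu_j\eta_j)^2.
$$
The second moments of these modes are at most $2\mu_j+4\mu_j^2b_j^2$, which is summable, so $\check\pi_y$ is carried by $H$. Finiteness follows because relative entropy is additive over product measures.

If $\mathcal E(\tau)\to0$, the displayed bound eventually holds for all $j>N$. The $N$ remaining terms tend to zero by (5) and (6). $\square$

## B Proof of Theorem 4.1

**Diagonality.** Fix $j$ and write $u=C_\tau^{-1}e_j=te_j+w$ with $w\perp e_j$. Then $t=\langle u,C_\tau u\rangle>0$. Taking the inner product of $w$ with (7) and with $C_\tau u=e_j$ gives
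$$
\langle Cw,w\rangle+(t+a_j)\langle Ce_j,w\rangle=0,
$$
$$
\langle C_\mu w,w\rangle+(e^\tau-1)\big(\langle Cw,w\rangle+t\langle Ce_j,w\rangle\big)=0.
$$
The first equation implies $\langle Ce_j,w\rangle\le0$. Together they give $\langle C_\mu w,w\rangle=(e^\tau-1)a_j\langle Ce_j,w\rangle\le0$. Hence $w=0$, and (7) shows that $e_j$ is an eigenvector of $C$.

**Uniqueness and existence.** Drop the index $j$. Equation (7) becomes
$$
f(\lambda):=\frac{\lambda}{e^{-\tau}\mu+(1-e^{-\tau})\lambda}+a\lambda=1-\varepsilon^a(\tau).
$$
The function $f$ is continuous and strictly increasing on $(0,\infty)$, which proves uniqueness.

Suppose that $\tau\le\frac14$ and $|\varepsilon^a(\tau)|\le\frac14$. For $\lambda\le2v\le2\mu$ we have $|\check\mu/\mu-1|\le\frac14$, so $\frac45\lambda/v\le f(\lambda)\le\frac43\lambda/v$. Thus $f(v/2)\le\frac23$ and $f(2v)\ge\frac85$, and there is a solution in $(v/2,2v)$. If this holds for every $j$, then $\lambda_j<2\mu_j$ and $C$ is trace class.

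**Expansion.** For fixed $j$ and small $\tau$, the solution lies in $(v/2,2v)$. Hence $p$ and $p^{-1}$ are bounded, and (3) applies:
$$
\lambda=\check v=v+\frac{v^2}{\mu}\,\delta+O(\tau^2).
$$
In particular $p=v/\mu+O(\tau)$, so $\delta=(v/\mu-1-\varepsilon^a\mu/v)\tau+O(\tau^2)$. This is (8). $\square$

## C Proof of Proposition 5.1

Write $Lf=\mathbb E_\nu f-\mathbb E_{\check\pi}f$. The two steps that gave (5) and (6) now give
$$
D_{\rm KL}(\check\pi\|\pi)=D_{\rm KL}(\nu\|\pi)+L\langle b,x\rangle+D_{\rm KL}(\check\pi\|\nu),\qquad
0\le D_{\rm KL}(\check\pi\|\nu)\le LU_\tau .
$$
Since $b$ is bounded, Jensen's inequality bounds the normalizing constant of $\nu$ away from zero, and $\int e^{c|x|^2/2}d\nu=O(1)$. The inequality $|e^{-u}-1+u|\le u^2e^{|u|}$ then shows that $e^{-U_\tau}=1-U_\tau+O(\tau^2)$ in $L^2(\nu)$. Normalizing,
$$
\frac{d\check\pi}{d\nu}=1-(U_\tau-\mathbb E_\nu U_\tau)+O(\tau^2)\quad\text{in }L^2(\nu).
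$$
Therefore $Lf=\operatorname{Cov}_\nu(f,U_\tau)+O(\tau^2)\|f\|_{L^2(\nu)}$. Taking $f=U_\tau$ gives $LU_\tau=O(\tau^2)$, and taking $f=\langle b,x\rangle$ completes the proof. $\square$
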